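# Sharp thresholds for random quantum states with fixed energy moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller, Gross and Eisert showed that random state vectors with a fixed mean energy need not reproduce the Gibbs state, and that for non-interacting spins they do not concentrate exponentially in the dimension. We determine how far this can be repaired by fixing the first $k\ge2$ moments of the energy at their thermal values. Consider a system of size $m$, dimension $n$ and thermal entropy $S$, whose entropy density has negative second derivative. Suppose that its levels have neither gaps nor clusters on the exponential scale, which we prove for spins in weak random fields. Then the optimal bound for deviations of fixed size is $\exp(-n^{p+o(1)})$, and we determine $p$ for every finite limit of $k/m$. Up to a first threshold $k=\kappa_1m$, higher moments do not change the exponent: $n^p$ stays at $\max\{1,e^{2S}/n\}$, to exponential order. The thermal value $e^S$ is reached only at a second threshold $k=\kappa_2m$. There, the trace distance between the average state and the Gibbs state drops from one to zero. This last statement also holds for every interacting system with such an entropy density, after a rescaling by $1-o(1)$ and the addition of $O(\log m)$ suitable uncoupled spins.

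## I. Introduction

By Lévy's Lemma, a Lipschitz function of a random unit vector in $\mathbb C^n$ deviates from its median by a fixed amount with probability at most $\exp(-cn)$. Müller, Gross and Eisert [1] proved an analog for the *mean energy ensemble*, in which $\langle\psi|H|\psi\rangle$ is prescribed. They also found two limitations. For many-body spectra the concentration can be much weaker, and the typical reduced state is in general not a Gibbs state. They related the second effect to the large energy spread of typical vectors.

This suggests prescribing the variance as well, and higher moments if necessary. Our main contribution is a lower bound, with a matching upper bound, on the number of moments that this remedy requires.

Specifically, let $\rho_\beta=e^{-\beta H}/Z$, and consider
$$M_k:=\{\psi\in\mathbb C^n:\ \langle\psi|H^i|\psi\rangle=\operatorname{Tr}(\rho_\beta H^i)\text{ for }i=0,\dots,k\}.\tag{1}$$
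As in Ref. [1], "Prob" denotes the normalized Hausdorff measure on this set. The mean energy ensemble is $M_1$. There are two reasons to study $k\ge2$.

### A. Motivation 1: The rate of concentration

For $m$ non-interacting spins at energy $\alpha m$, Example 6 of Ref. [1] shows that a concentration bound $\exp(-cn^pt^2)$ on $M_1$ requires $p\le h_2(\alpha)$, where $h_2$ is the binary entropy in bits. In other words, $n^p$ cannot exceed the thermal number of states $e^S$. The authors ask whether such a rate can be attained.

A single constraint faces an obstacle. Fine [2] and White, Winer and Bernstein [3] find that it places macroscopic weight on the ground state. Fixing the variance removes this obstacle. Nevertheless, Theorem 1 shows that for regular spectra, including that of slightly detuned spins, the thermal exponent requires extensively many moments.

### B. Motivation 2: Statistical mechanics

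Canonical typicality [4, 5] concerns vectors from a spectral subspace. More recent ensembles prescribe the whole distribution of a conserved quantity [6, 7] or the whole average state [8, 9], so the desired populations are part of the input. The sets $M_k$ lie between these ensembles and that of Ref. [1]. Theorem 3 locates the point at which the Gibbs state emerges, under either of two conditions on the spectrum. We know of no earlier determination of this point or of the concentration exponent of $M_k$.

## II. Main Results and Overview

We consider a sequence of Hamiltonians $H=H_m$ on $\mathbb C^n$, $n=n_m$, with eigenvalues $mx_j$. The numbers $x_j\in[0,1]$ are called *levels*, and $N(J)$ counts the levels in $J$ with multiplicity.

Let $s$ be continuous on $[0,1]$ and $C^2$ on $(0,1)$, with $s''<0$ and $s(0)=s(1)=0$. Consider the estimate
$$e^{-\delta m}\int_Je^{ms(x)}dx-1\ \le\ N(J)\ \le\ e^{\delta m}\Big(\int_Je^{ms(x)}dx+1\Big),\tag{2}$$
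required for every $\delta>0$ and all sufficiently large $m$.

- $H$ has *entropy density* $s$ if (2) holds for each fixed interval $J\subset[0,1]$.
- $H$ is *regular* if (2) holds simultaneously for all intervals.
- $H$ is *smooth* if (2) holds simultaneously for all intervals of length at least $m^{-6}$, and the levels in any interval of length $m^{-3}$ have Gibbs weight $o(1/m)$, uniformly.

Let $\bar s=s(\bar x)$ be the maximum of $s$, so that $n=e^{m\bar s+o(m)}$. Fix $x_\beta\in(0,\bar x)$, and put
$$\beta:=s'(x_\beta),\qquad s_\beta:=s(x_\beta),\qquad\Delta:=\bar s-s_\beta>0.$$
The thermal entropy is $S=ms_\beta+o(m)$. **Throughout, $k=k_m\ge2$ and $k/m\to\kappa\in[0,\infty)$.**

The results involve a function $\eta(\kappa)$ that depends only on $s$ and $\beta$. Let $I:=\bar s-s$ and $\chi(t):=\max\{t,t/2\}$. For $\eta\ge0$, define
$$\ell(x):=\beta(x-x_\beta)-\Delta,\qquad V_\eta:=\ell+\chi(I-\eta).\tag{3}$$
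Call a subharmonic function $u$ on $\mathbb C$ *admissible* if $u\le V_\eta$ on $[0,1]$ and $u(\zeta)\le\kappa\ln|\zeta|+O(1)$ at infinity. The largest admissible function $G_{\kappa,\eta}$ is the potential of a charge $\kappa$ at equilibrium in the external field $V_\eta$. Set
$$\gamma(\kappa,\eta):=\max_{y\ge\bar x}\big(G_{\kappa,\eta}(y)-\ell(y)\big),\qquad\eta(\kappa):=\min\{\eta\ge0:\gamma(\kappa,\eta)\le0\}.\tag{4}$$

**Theorem 1 (Optimal concentration of measure).** *Let $H$ be regular, and put*
$$p:=\frac1{\bar s}\max\Big\{0,\ \min\{s_\beta,\ 2s_\beta-\bar s+\eta(\kappa)\}\Big\}.\tag{5}$$
*For every fixed $t\in(0,1)$,*
$$\sup_f\ \mathrm{Prob}\{f(\psi)>\bar f+t\}=\exp\big(-n^{p+o(1)}\big),$$
*where $f$ ranges over the functions on $M_k$ that are $1$-Lipschitz for the Euclidean norm, and $\bar f$ is the median. Moreover, there is a set of $n^{p+o(1)}$ eigenvectors of $H$ such that the distance from $\psi$ to their span tends to zero in probability.*

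**Theorem 2 (Two thresholds).** *There is $\kappa_1\in(0,\infty)$ such that $\eta(\kappa)=0$ for $\kappa\le\kappa_1$. On $[\kappa_1,\infty)$, the function $\eta$ is continuous, strictly increasing and unbounded. In particular, there is a unique $\kappa_2>\kappa_1$ with $\eta(\kappa_2)=\Delta$.*

Thus $p$ is constant for $\kappa\le\kappa_1$, and it takes the thermal value $s_\beta/\bar s$ exactly when $\kappa\ge\kappa_2$.

**Theorem 3 (Emergence of the Gibbs state).** *Let $H$ be regular or smooth.*

- *If $\kappa>\kappa_2$, then $\langle\psi|O|\psi\rangle-\operatorname{Tr}(\rho_\beta O)\to0$ in probability, for every sequence of observables with $\|O\|\le1$.*
- *If $\kappa<\kappa_2$, then there are projectors $\Pi$ commuting with $H$ such that $\langle\psi|\Pi|\psi\rangle\to1$ in probability, while $\operatorname{Tr}(\rho_\beta\Pi)\to0$.*

*Hence $\frac12\big\|\mathbb E|\psi\rangle\langle\psi|-\rho_\beta\big\|_1$ tends to $0$ in the first case and to $1$ in the second.*

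The spins in Example 6 of Ref. [1] have only $m+1$ distinct energies, so they satisfy neither hypothesis. A vanishing detuning makes them regular.

**Example 4 (Non-interacting spins).** *Let spin $i$ have energies $0$ and $c(1+m^{-1/4}\xi_i)$. Here the $\xi_i$ are independent standard Gaussians, and $c$ makes the excitation energies sum to $m$. On events of probability tending to one, $H$ is regular with $s=h_2\ln2$. For $x_\beta=\alpha\in(0,\frac12)$,*
$$p=\max\{0,\,2h_2(\alpha)-1\}\ \text{ if }\kappa\le\kappa_1,\qquad p=h_2(\alpha)\ \text{ if and only if }\kappa\ge\kappa_2.$$
*If $\alpha\ge0.15$, then $\kappa_1=1-2\sqrt{\alpha(1-\alpha)}$.*

For $\alpha=\frac14$, the thermal exponent is about $0.81$. Two moments give about $0.62$, and so do $0.13\,m$ moments.

Smoothness can be arranged whatever the interactions are.

**Proposition 5 (Interacting systems).** *Every sequence with entropy density $s$ becomes smooth, with the same $s$, after multiplication by a factor $1-o(1)$ and the addition of $O(\log m)$ suitable uncoupled spins of total energy $o(m)$.*

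**Example 6 (Gaussian density of states).** *If $s(x)=4\bar s\,x(1-x)$ and $\Delta\le\bar s/9$, then $\kappa_1=\Delta$ and $2.7\,\Delta<\kappa_2<3.6\,\Delta$.*

In this case, the length of the plateau is the entropy deficit $\ln n-S$, measured in nats.

Section III discusses consequences, and Section IV explains the mechanism. The theorems are proved in Section V, and Examples 4 and 6 and Proposition 5 in Section VI.

## III. Implications for Statistical Mechanics

1. For $k\ge2$, every vector in $M_k$ has the thermal energy variance. The macroscopic superpositions of energies described in Ref. [1] are therefore absent. By Theorem 3, they were not the only obstacle to the Gibbs state.

2. For regular spectra and $\kappa\le\kappa_1$, a typical vector occupies $\max\{1,ne^{-2m\Delta}\}$ levels, to exponential order. The Gibbs state occupies $ne^{-m\Delta}$. The entropy deficit is thus doubled, until no entropy density is left at $S=\frac12\ln n$.

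3. In Example 4 the eigenvectors are product states. By Theorem 1 and the Fannes inequality, every subsystem of a typical vector has at most $pm+o(m)$ bits of entropy. If $\alpha\le0.11$ and $\kappa\le\kappa_1$, then $p=0$. Every macroscopic subsystem then has zero entropy density, although extensively many energy moments may be exactly thermal.

These statements concern the first $k$ moments, fixed at their exact thermal values. They do not exclude that few-body observables look thermal below $\kappa_2$.

## IV. Invitation: the determinant maximizer

Write the Gibbs weights as $g_j=1/(n\,r(x_j))$, where
$$r(x):=\frac Zne^{\beta mx}=e^{m\ell(x)+o(m)}.$$
Following Section IV of Ref. [1], let $z$ maximize $\sum_j\ln z_j$ among the probability vectors with the same first $k$ moments as $g$. Lagrange multipliers give a polynomial $q$ of degree at most $k$ with
$$z_j=\frac1{n\,q(x_j)}>0.\tag{6}$$
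For a set $B$ of levels, $z(B)$ and $g(B)$ denote its total weights.

Among the polynomials of degree at most $k$ that are positive on the levels, $q$ minimizes
$$F(q):=\frac1n\sum_j\phi\Big(\frac{q(x_j)}{r(x_j)}\Big),\qquad\phi(u):=u-1-\ln u.\tag{7}$$
Indeed, $F$ is convex, and its derivative at $q$ in a direction $R$ is $\sum_j(g_j-z_j)R(x_j)=0$. Taking $R=q$ gives
$$\frac1n\sum_j\frac{q(x_j)}{r(x_j)}=\sum_jg_jq(x_j)=1.\tag{8}$$

This is Burg's maximum entropy problem [10], and the duality is standard [11]. For a fixed target density, convergence as the number of moments grows was studied in Ref. [12]. Here the target changes with $m$ and lies exponentially far in the tail of the level distribution.

The case $k=2$ suggests what to expect. This paragraph is heuristic and is not used in the proofs. Thermal populations would require $q\approx e^{-m\Delta}$ near $x_\beta$. A parabola obeying (8) can be that small only in a narrow dip, $q\approx(x-x_*)^2+\Gamma^2$, up to powers of $m$. Then $z$ is a Lorentzian, and normalization forces $\Gamma\approx e^{-m\Delta}$. The dip contains $e^{m(s_\beta-\Delta)}\approx e^{2S}/n$ levels.

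We will show that for all $\kappa<\kappa_2$ the weight sits in a comb of at most $k$ narrow dips, with curvature about $e^{-m\eta(\kappa)}$.

## V. Proof of the main theorems

In this section, $H$ is regular or smooth and $m$ is large. In particular, there are more than $k+1$ distinct levels.

By (2), the Gibbs weights concentrate at $x_\beta$, and for fixed $\epsilon>0$ any set of at most $e^{m(s_\beta-\epsilon)}$ levels has Gibbs weight $o(1)$. Since $k\ge2$, all $\psi\in M_k$ satisfy
$$\sum_j|\psi_j|^2(x_j-x_\beta)^2=\sum_jz_j(x_j-x_\beta)^2=\sum_jg_j(x_j-x_\beta)^2\to0.\tag{9}$$

We use four standard facts.

**(a)** Markov's inequality states that $\max_J|P'|\le2(\deg P)^2|J|^{-1}\max_J|P|$ for a polynomial $P$ and an interval $J$. Consequently, if $\deg P=O(m)$ and $X\subset J$ meets every subinterval of length $m^{-3}|J|$, then $\max_J|P|\le2\sup_X|P|$.

**(b)** Let $\Lambda_J$ be the Green function of $\mathbb C\setminus J$ with pole at infinity. A subharmonic $u$ with $u\le\kappa\ln|\zeta|+O(1)$ at infinity satisfies $u\le\max_Ju+\kappa\Lambda_J$. This is the Bernstein–Walsh inequality.

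**(c)** The function $G_{\kappa,\eta}$ is continuous and equals $c+\int\ln|\zeta-x|\,d\sigma(x)$. Here $\sigma\ge0$ has mass $\kappa$, its support $\Sigma$ lies in $[0,1]$, and $G_{\kappa,\eta}=V_\eta$ on $\Sigma$ [13, Chs. I–II].

**(d)** Let subharmonic functions $u_m$ on $\mathbb C$ be locally uniformly bounded above. Unless they tend to $-\infty$ locally uniformly, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u$. Along it, $\limsup\max_K(u_m-v)\le\max_K(u-v)$ for compact $K$ and continuous $v$ [14, Thm. 4.1.9].

The first lemma reduces the ensemble to the vector $z$. The comparison of a polytope with independent variables of maximal entropy is an idea of Barvinok and Hartigan [15]. Passing to a neighborhood follows Ref. [1], where that strategy is credited to Gromov.

Let $\Psi$ have independent centered complex Gaussian coordinates with $\mathbb E|\Psi_j|^2=z_j$. Call a level *heavy* if $z_j>m^{-3}$. There are at most $m^3$ heavy levels.

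**Lemma 7 (Gaussian comparison).** *Let $\Pi$ project onto a set of levels with $z_j\le z_*\le m^{-3}$. For fixed $t>0$, large $m$, and every $1$-Lipschitz $f$ on $\mathbb C^n$,*
$$\mathrm{Prob}\{|f(\Pi\psi)-\mathbb Ef(\Pi\Psi)|>t\}\le e^{-t^2/(4z_*)}.\tag{10}$$
*In particular, if $B$ contains the heavy levels and $z(B)\to1$, then $\|\psi-\Pi_B\psi\|\to0$ in probability.*

*Proof.* Put $d=k+1$, and write $\psi_j=\sqrt{z_jy_j}\,e^{i\theta_j}$. Then $M_k$ is parametrized by the phases and by a polytope $K=(\mathbf1+L)\cap\mathbb R_+^n$, where $L$ is a subspace of codimension $d$. By (6) and (8), $\sum_jy_j=n$ on $K$.

Let $\nu$ be the uniform probability measure in these parameters. By the coarea formula, the density of Prob with respect to $\nu$ is proportional to
$$\mathcal J:=\det\Big[\sum_jz_jy_jx_j^{i+l}\Big]_{0\le i,l\le k}^{1/2}.$$
The function $\mathcal J^{2/d}$ is concave on $K$. Berwald's inequality [16] says that $[\binom{N+a}a\mathbb E\,v^a]^{1/a}$ is non-increasing in $a>0$, for concave $v\ge0$ on an $N$-dimensional convex body. Comparing $a=d/2$ with $a=d$ gives $\mathbb E_\nu\mathcal J^2\le n^d(\mathbb E_\nu\mathcal J)^2$. Hence $\mathrm{Prob}(X)^2\le n^d\nu(X)$ for every event $X$.

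For the vector $\Psi$, the $y_j$ are independent standard exponentials. Their orthogonal projection onto $L^\perp$ is log-concave with identity covariance. It lies within $\sqrt{2d}$ of its mean with probability at least $\frac12$, and its density at the mean is $e^{-n}\operatorname{vol}K$. A log-concave density on $\mathbb R^d$ is at most $e^d$ times its value at the mean [17]. If $v_d$ denotes the volume of the unit ball, this gives
$$e^{-n}\operatorname{vol}K\ge\big(2e^dv_d(2d)^{d/2}\big)^{-1}.$$

Now add to $y\in K$ any vector $\mathbf1/(2n)+w$ with $w\in L^\perp$ and $\|w\|\le1/(2n)$. The entries of this vector lie in $[0,1/n]$. So $\psi$ moves by at most $n^{-1/2}$, and the exponential density stays at least $e^{-n-1}$. For the closed $n^{-1/2}$-neighborhood $X^+$ of $X$, we obtain
$$\mathbb P\{\Psi\in X^+\}\ge e^{-n-1}\,\nu(X)\operatorname{vol}K\cdot v_d(2n)^{-d}\ge n^{-2d}\nu(X).$$
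Therefore $\mathrm{Prob}(X)^2\le n^{3d}\,\mathbb P\{\Psi\in X^+\}$.

For the event in (10), Gaussian concentration [18] bounds the last probability by $2\exp(-(t-n^{-1/2})^2/z_*)$. Since $n^{3d}=e^{O(m^2)}$, inequality (10) follows. For the last claim, take $\Pi=1-\Pi_B$ and $f=\|\cdot\|$. ∎

**Lemma 8 (Rigidity).** *Let $\eta=\eta(\kappa)$, $G=G_{\kappa,\eta}$ and $\gamma=\gamma(\kappa,\eta)$. If $u$ is admissible and $u(y)-\ell(y)\ge\gamma$ for some $y\ge\bar x$, then $u=G$.*

*Proof.* Increasing the parameter $\eta$ by $t$ lowers $V_\eta$ by an amount between $t/2$ and $t$. The same then holds for $G_{\kappa,\eta}$ and $\gamma(\kappa,\eta)$. It follows that $\gamma=0$ whenever $\eta(\kappa)>0$, and that
$$\gamma(\kappa,0)_+\le\eta(\kappa)\le2\gamma(\kappa,0)_+.\tag{11}$$

Suppose $u\ne G$. The function $G-u\ge0$ is superharmonic on the connected set $\mathbb C\setminus\Sigma$, so it is strictly positive there. Our assumption forces $u(y)=G(y)=\ell(y)+\gamma$. Hence $y\in\Sigma$, and $\chi(I(y)-\eta)=\gamma$ by (c).

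If $\eta=0$, the left side of this equation is non-negative, while $\gamma\le0$. So in all cases $\gamma=0$ and $I(y)=\eta$. On $(y,1]$ we have $G\le\ell<V_\eta$, and therefore $y=\max\Sigma$.

Hopf's lemma, applied to $G-u$ in the disc $|\zeta-y-1|<1$, gives $(u-\ell)(y+t)\le-ct$ for some $c>0$ and all small $t>0$. On the other side,
$$(u-\ell)(y-t)\le\chi(I(y-t)-\eta)\le Ct^2.$$
Indeed, the middle term is negative if $\eta>0$, and $y=\bar x$ if $\eta=0$. Thus the subharmonic function
$$v(\zeta):=u(y+\zeta)-\ell(y+\Re\zeta)+\tfrac c2\Re\zeta$$
satisfies $v(0)=0$ and $v(t)\le-\frac c3|t|$ on a real interval $[-\rho_0,\rho_0]$.

To see that this is impossible, let $\Phi(\zeta)=\frac2\pi\Im(\zeta\ln\zeta)-\Re\zeta$ on the closed upper half-plane, and extend $\Phi$ by reflection. It is continuous, harmonic off the real axis, and equal to $-|t|$ on the axis. The upper semicontinuous function $v-\frac c4\Phi$ is non-positive on $[-\rho_0,\rho_0]$ and negative at both ends. It is therefore at most $C'|\Im\zeta|$ on the circle $|\zeta|=\rho_0$, for some $C'$. The maximum principle extends this bound to both half-discs.

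The mean of $\Phi$ over $|\zeta|=\rho$ is $\frac4{\pi^2}\rho\ln\rho+O(\rho)$. So $v$ has negative mean on small circles, which contradicts $v(0)=0$. ∎

*Proof of Theorem 2.* The function $V_0=\ell+I$ is non-negative and vanishes only at $x_\beta$. In particular $\ell(\bar x)>0$. Applying (b) on a short interval around $x_\beta$ shows that $\gamma(\kappa,0)<0$ for small $\kappa$. The bound $G_{\kappa,0}\ge\kappa\Lambda_{[0,1]}$ and (11) show that $\eta(\kappa)\to\infty$.

For $0<\kappa<\kappa'$ and $\mu=\min V_\eta$, maximality gives
$$G_{\kappa,\eta}\le G_{\kappa',\eta}\le\mu+\frac{\kappa'}\kappa(G_{\kappa,\eta}-\mu).$$
Hence $\gamma$ is continuous and non-decreasing in $\kappa$. So is $\eta(\kappa)$, because $\gamma$ decreases in $\eta$ at rate at least $\frac12$.

Finally, suppose $\eta(\kappa)=\eta(\kappa')=\eta>0$. Lemma 8 for $\kappa'$, with $u=G_{\kappa,\eta}$, gives $G_{\kappa,\eta}=G_{\kappa',\eta}$. This contradicts their growth at infinity. ∎

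From now on, $\eta$, $G$ and $\gamma$ are as in Lemma 8, and $\mathcal E:=r-q$.

**Lemma 9 (Size of the polynomial).** *We have*
$$F(q)\le e^{-m\eta+o(m)}\qquad\text{and}\qquad F(q)\le-m\gamma+o(m).\tag{12}$$
*For a fixed closed interval $J\subset(0,1)$ of positive length, put $v_J:=\max_J\ell+\chi(\max_JI-\eta)$. Then*
$$\max_J|\mathcal E|\le e^{mv_J+o(m)}\qquad\text{and}\qquad\max_J|q|\ge e^{-m\eta-o(m)}.\tag{13}$$

*Proof. Step 1: a trial polynomial.* With $c$ and $\sigma$ from (c), choose $\lfloor k/2\rfloor$ points $y_i\in[0,1]$ such that $\frac2m\sum_i\delta_{y_i}\to\sigma$ weakly. Put
$$P(x):=e^{mc}\prod_i(x-y_i)^2,\qquad w(x):=\int_x^\infty\frac{P(y)}{r(y)}\,dy.$$
Integration by parts shows that $rw$ is a positive polynomial of degree at most $k$.

We have $\frac1m\ln P\to G$ in $L^1_{\rm loc}(\mathbb R)$. Since the logarithmic kernel is upper semicontinuous and $G$ is continuous, also $\frac1m\ln P\le G+o(1)$ locally uniformly. Using Jensen's inequality for the lower bound, we get
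$$\frac1m\ln w(x)\to\max_{y\ge x}\,(G-\ell)(y).$$
By monotonicity, this convergence is uniform on $[0,1]$.

Suppose $\eta>0$. Then $w(\bar x)=e^{o(m)}$. Since $G-\ell\le\chi(I-\eta)$, and $I$ increases away from $\bar x$, the ratio $u=w/w(\bar x)$ satisfies
$$|u(x)-1|\le e^{m\chi(I(x)-\eta)+o(m)},\qquad u(x)\ge e^{-O(m)}$$
on $[0,1]$. It follows that
$$\phi(u)\le O(m)\min\{|u-1|,|u-1|^2\}\le e^{m(I-\eta)+o(m)}.$$
By (2), $\frac1n\sum_je^{mI(x_j)}=e^{o(m)}$. So $F(q)\le F(ru)\le e^{-m\eta+o(m)}$.

Suppose $\eta=0$. Then $w\le e^{mI+o(m)}$ on $[0,1]$, so $\bar w:=\frac1n\sum_jw(x_j)\le e^{o(m)}$. Since the levels concentrate at $\bar x$,
$$F(q)\le F(rw/\bar w)=\ln\bar w-\frac1n\sum_j\ln w(x_j)\le-m\gamma+o(m).$$
In each case, the bound obtained implies the other bound in (12).

*Step 2: the upper bound.* Every subinterval of $J$ of length $m^{-3}|J|$ contains at least $e^{m\min_Js-o(m)}$ levels. By (12), one of them has $\phi(q/r)\le e^{m(\max_JI-\eta)+o(m)}$. Since $|u-1|\le C\max\{\phi(u),\sqrt{\phi(u)}\}$, we have $|\mathcal E|\le e^{mv_J+o(m)}$ at that level.

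A Taylor polynomial of degree $O(m)$ approximates $r$ on $[0,1]$, together with its derivative, to within $e^{m(v_J-1)}$. So (a) gives $|\mathcal E|+|\mathcal E'|\le e^{mv_J+o(m)}$ throughout $J$.

*Step 3: the lower bound.* Consider the polynomial
$$Q:=\beta mq-q'=\mathcal E'-\beta m\mathcal E,\qquad\text{for which}\qquad\frac{q(x)}{r(x)}=\int_x^\infty\frac{Q(y)}{r(y)}\,dy.\tag{14}$$
By Step 2 and (b), the functions $u_m:=\frac1m\ln|Q|$ satisfy $u_m\le v_{J'}+o(1)+\frac km\Lambda_{J'}$ for every fixed closed interval $J'\subset(0,1)$. Each subharmonic limit $u$ therefore satisfies $u\le v_{J'}+\kappa\Lambda_{J'}$. By continuity this extends to intervals $J'\subset[0,1]$. Shrinking $J'$ to a point shows that $u$ is admissible.

By (8), we have $q/r\le n$ at every level, and $F(q)=-\frac1n\sum_j\ln(q/r)(x_j)$. All but a vanishing fraction of the levels lie within $o(1)$ of $\bar x$. So (12) provides levels tending to $\bar x$ at which $q/r\ge e^{m\gamma-o(m)}$.

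Evaluate (14) at these levels. For a large fixed $Y$, the part of the integral with $y>Y$ is negligible, by the bound on $u_m$. Hence
$$\max_{[\bar x-o(1),\,Y]}(u_m-\ell)\ge\gamma-o(1).$$
By (d), every subsequence has a subharmonic limit point $u$, and $u(y)-\ell(y)\ge\gamma$ for some $y\ge\bar x$. Lemma 8 gives $u=G$.

Finally, $V_\eta\ge V_0-\eta\ge-\eta$, so $G\ge-\eta$. If $\max_Ju_m\le-\eta-\epsilon$ held along a subsequence, then (b) would give $G\le-\eta-\epsilon$ on $J$. Thus $\max_J|Q|\ge e^{-m\eta-o(m)}$. Markov's inequality transfers this bound to $q$. ∎

Lemma 9 still allows $q$ to be very small throughout the thermal window, whose width shrinks with $m$. To exclude this, we use the moment identities exactly.

Fix a small $\delta>0$, and put
$$U:=[x_\beta-2\delta,x_\beta+2\delta],\qquad U':=[x_\beta-\delta,x_\beta+\delta],\qquad A:=e^{-m\min\{\eta,\Delta\}}.$$
We write $X\lesssim Y$ if $X\le e^{C\delta m}Y$ for all large $m$, with $C$ independent of $\delta$. By (13) and Markov's inequality,
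$$|q|,\ |q''|,\ |q'''|\lesssim A\qquad\text{and}\qquad e^{-m\Delta}\lesssim r\lesssim e^{-m\Delta}\qquad\text{on }U.\tag{15}$$

**Lemma 10 (The comb).** *Let $\eta<\Delta$ and $\lambda:=e^{m(\Delta-\eta)/2}$, and let $\delta$ be sufficiently small. Call a component of $\{x\in\mathbb R:q(x)<\lambda r(x)\}$ a tooth if it meets $U'$. There are at most $k$ teeth, and their union $T$ satisfies $T\subset U$ and $z(T)\to1$. Every tooth contains a point $\xi$ with $|q''(\xi)|\gtrsim A$.*

*Proof.* Levels in $U'\setminus T$ have $z_j\le g_j/\lambda$. Together with (9), this gives $z(T)\to1$.

At the levels in $T\cap U$ we have
$$0<q<\lambda r\lesssim A/\lambda.\tag{16}$$
A tooth leaving $U$ would contain one of the two intervals of $U\setminus U'$. By (a), $|q|\lesssim A/\lambda$ on that whole interval, contradicting (13). So $T\subset U$.

The numbers $\tau_j:=z_j-g_j$ have the sign of $\mathcal E(x_j)$, and
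$$\sum_jR(x_j)\tau_j=0\qquad\text{whenever }\deg R\le k.\tag{17}$$
Since $\mathcal E^{(k+1)}>0$, the function $\mathcal E$ has at most $k+1$ real zeros, counted with multiplicity. If it had at most $k$ sign changes, a polynomial with the same signs would violate (17). So $\mathcal E$ has exactly $k+1$ simple real zeros $a_0<\dots<a_k$.

By Rolle's theorem and (14), $q/r$ has exactly one critical point between any two consecutive zeros, and no other critical points. Every tooth contains a local minimum of $q/r$. If $a<b$ are the neighboring zeros of $\mathcal E$, then $q/r\le1$ on $[a,b]$, so the tooth contains $[a,b]$. In particular, there are at most $k$ teeth.

Write $\mathcal E=h\omega$ with $\omega(x)=\prod_i(x-a_i)$. The factor $h(x)$ is the divided difference $r[a_0,\dots,a_k,x]$. By the Hermite–Genocchi formula, it is an integral of $r^{(k+1)}$ over the convex combinations of these points. Hence $h>0$ and $0\le h'\le\beta mh$, so that $\max_Uh\lesssim\min_Uh$.

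Apply (17) to $R=\omega/((x-a)(x-b))$. Only the terms with $x_j\in(a,b)$ can be negative. Therefore
$$\sum_{x_j\in U}|\omega(x_j)\tau_j|\le\sum_j|R(x_j)\tau_j|=2\sum_{a<x_j<b}|R(x_j)\tau_j|\le4\max_{[a,b]}|R|.$$
For $x\in[a,b]$, we have $h(x)R(x)=\mathcal E[a,b,x]=\frac12\mathcal E''(\xi)$ for some $\xi\in[a,b]$. Multiplying by $\max_Uh$ thus gives
$$\sum_{x_j\in U}|\mathcal E(x_j)\tau_j|\lesssim\max_{[a,b]}|\mathcal E''|.\tag{18}$$

By (13) and Markov's inequality, $|q|\gtrsim A$ on some subinterval of $U$ of length $m^{-3}$. By (2) and (15), this subinterval has Gibbs weight $\gtrsim1$. At its levels $q\ge2r$, so $|\mathcal E|\ge q/2$ and $|\tau_j|\ge g_j/2$. The left side of (18) is therefore $\gtrsim A$. Since $r''\lesssim A/\lambda^2$ on $U$, the last claim follows. ∎

Put $D:=e^{m(s_\beta-\Delta)}/A$, so that $\max\{1,D\}=e^{m\bar sp}=n^{p+o(1)}$.

**Lemma 11 (Number of occupied levels).** *Let $H$ be regular and $\delta$ sufficiently small. There is a set $B$ of $\lesssim\max\{1,D\}$ levels with $z(B)\to1$. If $p>0$, then $z_j\lesssim1/D$ for all $x_j\in U'$.*

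*Proof.* If $\eta\ge\Delta$, then $D=e^{ms_\beta}$, and we let $B$ consist of all levels in $U$.

Suppose $\eta<\Delta$, and consider a tooth with its point $\xi$. By (15), $|q''|\gtrsim A$ at all points of $U$ within some distance $\rho\gtrsim1$ of $\xi$. If the tooth extended further, it would contain an interval of length $\rho$ on which this bound holds. By regularity, that interval contains three levels at mutual distances at least $\rho/5$. The second divided difference of $q$ at these levels forces $q\gtrsim A$ at one of them, contradicting (16). Hence $|q''|\gtrsim A$ on all of $T$.

Consequently, $\{x\in T:|q(x)|\le\theta\}$ consists of at most $2k$ intervals of length $\lesssim\sqrt{\theta/A}$. Let $z_{(1)}\ge z_{(2)}\ge\cdots$ be the weights of the levels in $T$. Taking $\theta=1/(nz_{(i)})$ and using (2), we get
$$i\lesssim1+\sqrt{D/z_{(i)}}.$$
So there is $C>0$ with $z_{(i)}\le e^{C\delta m}D/i^2$ for all $i\ge e^{C\delta m}$. The indices beyond $e^{2C\delta m}\max\{1,D\}$ carry weight $o(1)$. This proves the first claim.

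For the second claim, let $\Gamma:=e^{-L\delta m}e^{-m\Delta}/A\le e^{-L\delta m}$, with a constant $L$ to be chosen. Take the interval of length $\Gamma$ starting at $x_j$ on which $q'(x_j)(x-x_j)\le0$. There $q\lesssim q(x_j)+A\Gamma^2$.

Since $p>0$, the number $\Gamma e^{ms_\beta}=e^{-L\delta m}D$ is exponentially large for small $\delta$. By regularity, the interval contains $\gtrsim\Gamma e^{ms_\beta}$ levels. Their weights sum to at most one, so
$$q(x_j)+A\Gamma^2\gtrsim\Gamma e^{-m\Delta}=e^{L\delta m}A\Gamma^2.$$
The implicit constant does not depend on $L$. Choosing $L$ larger than this constant gives $q(x_j)\ge A\Gamma^2$. Hence $z_j\le1/(nA\Gamma^2)\lesssim1/D$. ∎

*Proof of Theorem 1.* If $p=0$, the upper bound on the probability follows from the trivial bound $\frac12$.

Let $p>0$. Extend $f$ to a $1$-Lipschitz function on $\mathbb C^n$, and let $\Pi$ project onto the levels in $U'$. By (9), $f(\psi)-f(\Pi\psi)\to0$ uniformly on $M_k$. By Lemmas 7 and 11, $f$ lies within $t/2$ of a constant, except with probability at most $\exp(-e^{-C\delta m}D)$. The median then lies within $t/2$ of the same constant. Since $\delta$ is arbitrary, the upper bound follows.

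Next, let $\delta$ tend to zero slowly in Lemma 11, and add the heavy levels to $B$. Then $|B|\le n^{p+o(1)}$, and $\|\psi-\Pi_B\psi\|\to0$ in probability by Lemma 7. This is the last claim of the theorem.

For the lower bound, fix $0<\epsilon<(1-t)/4$. The unit ball in the range of $\Pi_B$ is covered by at most $(3/\epsilon)^{2|B|}$ balls of radius $\epsilon$. So some ball of radius $2\epsilon$ has probability at least $\frac12(\epsilon/3)^{2|B|}$. Pick $\varphi\in M_k$ in this ball. The function $f(\psi)=\Re\langle\varphi|\psi\rangle$ exceeds $t$ on the ball, and its median is zero by phase invariance. ∎

*Proof of Theorem 3.* Let $\kappa>\kappa_2$, so that $\eta>\Delta$. By (12) and (15), for small $\delta$,
$$\sum_{x_j\in U}g_j\,\phi(g_j/z_j)\le\frac{F(q)}{\min_Ur}\le e^{m(\Delta-\eta+C\delta)}\to0.$$
So $z_j/g_j\to1$ in probability with respect to $g$, and hence $\|z-g\|_1\to0$. The heavy levels have Gibbs weight $o(1)$, and therefore also $z$-weight $o(1)$.

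Let $\Pi$ project onto the other levels. For $0\le O\le1$, the variable $\|O^{1/2}\Pi\Psi\|$ has second moment $\operatorname{Tr}(\rho_\beta O)+o(1)$ and variance $O(m^{-3})$. Lemma 7 gives $\|O^{1/2}\Pi\psi\|^2-\operatorname{Tr}(\rho_\beta O)\to0$ in probability. The case $O=1$ shows that $\|\psi-\Pi\psi\|\to0$ in probability. The first claim follows by linearity.

Now let $\kappa<\kappa_2$. If $H$ is regular, then $\bar sp<s_\beta$. The set $B$ from the proof of Theorem 1 has Gibbs weight $o(1)$, and we take $\Pi=\Pi_B$.

If $H$ is smooth, then every tooth is shorter than $m^{-3}$. Otherwise (a) and (16) would give $|q|\lesssim A/\lambda$ on the whole tooth, and then $|q''|\lesssim A/\lambda$, contradicting Lemma 10. Hence $g(T)\le k\cdot o(1/m)\to0$. By Lemma 7, the projector onto the levels in $T$ and the heavy levels has the required properties. ∎

## VI. Verification of the examples

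*Proof of Proposition 5.* By a diagonal argument, there is $\delta_m\to0$ with $\delta_m\ge1/\ln m$ such that $N(J)=\exp(m\max_Js+o(m))$ uniformly for $|J|\ge\delta_m$. Choose an integer $L$ with $d:=2^Lm^{-7}\in[4\delta_m,8\delta_m)$. Multiply $H$ by $1-d$, and add spins with excitation energies $2^im^{-6}$ for $0\le i<L$. The new levels are
$$(1-d)x_j+l\,m^{-7},\qquad0\le l<2^L.$$

Consider an interval $[x,x+m^{-6}]$. Only old levels within $O(d)$ of $x$ contribute to it, each at most $m^7$ times. Every old level with $(1-d)x_j\in[x-d/2,x]$ contributes at least once. This proves (2) for such intervals, the lower bound being trivial within $O(d)$ of the endpoints. Longer intervals follow by subdivision.

The Gibbs distribution of $l$ is proportional to $\exp(-\beta lm^{-6})$, so each value has weight $O(m^{-6})$. Conditioning on $j$, we find that an interval of length $m^{-3}$ has weight $O(m^{-2})$. ∎

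*Proof of regularity in Example 4.* The moment methods used here are familiar from random subset sums and local energy statistics [19, 20]. The factor $c=1+o(1)$ does not affect (2), so we omit it.

Put $w=m^{-1/4}$ and $\varepsilon_i=1+w\xi_i$. With probability tending to one, all $|w\xi_i|\le m^{-1/5}$. Extend $s$ by zero outside $[0,1]$, and fix a small $\delta>0$.

*There are no clusters.* Let $J$ be an energy interval of length $e^{-m(s(x)+\delta)}$ containing $mx$. Only configurations with $mx+O(m^{4/5})$ excitations can contribute to it, and there are at most $e^{ms(x)+o(m)}$ of these.

A subspace of dimension $L$ contains at most $2^L$ points of $\{0,1\}^m$. So if more than $2^L$ configurations contribute, then $L$ of them are linearly independent. Their Gram determinant is a positive integer, so their energies have joint density at most $w^{-L}$. The probability of this event is therefore at most
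$$\big(e^{ms(x)+o(m)}|J|/w\big)^L\le e^{-L\delta m/2}.$$
Take $L\ge6/\delta$, and apply the union bound to at most $e^{2m}$ such intervals covering $[0,2m]$. With probability tending to one, each of them contains at most $2^L$ eigenvalues.

*There are no gaps.* Set aside two groups of $b=\lceil m/\sqrt{\ln m}\rceil$ spins, leaving $m'=m-2b$ main spins. Call an energy $E=mx$ with $s(x)\ge\delta$ *bad* if no configuration of the main spins has energy within $\Gamma=e^{-m(s(x)-\delta/2)}$ of $E$.

Condition on the mean $\bar\varepsilon=1+o(1)$ of the main excitation energies. Put $K=\lfloor E/\bar\varepsilon\rfloor$ and $y=K/m'$. The $e^{ms(x)+o(m)}$ configurations with $K$ excitations have jointly Gaussian energies, with mean $E+O(1)$ and variance $v=w^2m'y(1-y)$, which is of order $\sqrt m$. Two configurations sharing $l$ excitations have correlation
$$\rho=\frac{m'l-K^2}{K(m'-K)}.$$

Let $X$ count those with energy within $\Gamma$ of $E$. Each is counted with probability $(1+O(1/v))\,2\Gamma/\sqrt{2\pi v}$, so $\mathbb EX$ is exponentially large. A pair with $|\rho|<1$ is counted with probability at most $(2\Gamma)^2/(2\pi v\sqrt{1-\rho^2})$, and such a pair has $1-\rho^2\ge m^{-2}$. For a uniformly chosen pair, $l$ is hypergeometric. So $\rho^2$ has mean $O(1/m)$, and $|\rho|>\frac12$ has exponentially small probability. Pairs with $|\rho|=1$ contribute at most $2\mathbb EX$ to $\mathbb EX^2$.

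It follows that $\operatorname{Var}X=O(m^{-1/2})(\mathbb EX)^2$, so $E$ is bad with probability $O(m^{-1/2})$. With probability tending to one, the bad energies therefore have total length at most $m^{0.6}$.

Now fix the main spins and the first reserved group, and let $T_1,\dots,T_b$ be the partial sums of that group's excitation energies. Let $E=mx$ with $s(x)\ge2\delta$. The intervals of length $\frac12$ centered at $E-T_i-1$ are disjoint and lie in the range where $s\ge\delta$. Choose one in which the bad energies have length at most $m^{0.6}/b$.

For a spin $l$ in the second reserved group, $E-T_i-\varepsilon_l$ is bad or misses this interval with probability at most
$$\frac{m^{0.6}}{bw}+\mathbb P\{|w\xi_l|>\tfrac14\}\le m^{-0.1}.$$
All $b$ of these spins fail with probability at most $e^{-0.1m\sqrt{\ln m}}$. This permits a union bound over a grid of energies with spacing $e^{-m}$. So, with probability tending to one, every $mx$ with $s(x)\ge2\delta$ lies within $e^{-m(s(x)-\delta)}$ of an eigenvalue.

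Finally, split $[0,1]$ into finitely many cells on which $s$ varies by at most $\delta$, and subdivide any given interval within each cell. The two estimates yield (2) with $O(\delta)$ in place of $\delta$. Letting $\delta$ tend to zero slowly proves regularity. ∎

*Proof of the threshold values in Examples 4 and 6.* Since $V_0$ is convex, an interval $[c-R,c+R]\subset(0,1)$ is the support $\Sigma$ for the parameters $(\kappa,0)$ exactly when the Mhaskar–Rakhmanov–Saff equations hold [13, Ch. IV]:
$$\int_0^\pi V_0'(c+R\cos\theta)\,d\theta=0,\qquad\frac R\pi\int_0^\pi V_0'(c+R\cos\theta)\cos\theta\,d\theta=\kappa.\tag{19}$$

If $c+R>\bar x$, then $G_{\kappa,0}=V_0>\ell$ at that endpoint, so $\gamma(\kappa,0)>0$. If $c+R=\bar x$, then $G_{\kappa,0}$ is concave on $[\bar x,\infty)$ and touches $V_0$ from below at $\bar x$. The tangent of $V_0$ there is $\ell$, so $\gamma(\kappa,0)=0$. Thus $\kappa_1$ is the charge at which the right endpoint crosses $\bar x$.

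For the spins, $V_0'(x)=\ln\frac{1-\alpha}\alpha+\ln\frac x{1-x}$. On an interval $[a,b]$, write
$$c+R\cos\theta=\tfrac14\big|\sqrt b+\sqrt a+(\sqrt b-\sqrt a)e^{i\theta}\big|^2,$$
do the same for $1-x$, and expand the logarithms in Fourier series. With $\alpha=\sin^2\varphi$, equations (19) are solved by
$$a=\sin^2(\varphi-\vartheta),\qquad b=\sin^2(\varphi+\vartheta),\qquad\kappa=2\sin^2\vartheta\qquad(0<\vartheta<\varphi).$$
If $\alpha\ge0.15$, then $\varphi>\pi/8$, so $\vartheta=\pi/4-\varphi$ is allowed and gives $b=\frac12$. Hence $\kappa_1=1-\sin2\varphi=1-2\sqrt{\alpha(1-\alpha)}$.

In Example 6, use the variable $t=(x-x_\beta)/(\bar x-x_\beta)$. Then $V_0=\Delta t^2$ and $\ell=\Delta(2t-1)$. For $\kappa=u\Delta$ with $u<4$, the equilibrium measure is a semicircle on $|t|\le\sqrt u$. This interval lies in $(0,1)$ because $\Delta\le\bar s/9$. It reaches $\bar x$ at $u=1$, so $\kappa_1=\Delta$.

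To the right of the support, $dG_{\kappa,0}/dt=2\Delta(t-\sqrt{t^2-u})$. For $1\le u<4$, the maximum in (4) is attained at $t=(u+1)/2$, and integration gives
$$\gamma(u\Delta,0)=\frac\Delta2\,(u\ln u-u+1).$$
The bracket is below $1$ at $u=2.7$ and above $2$ at $u=3.6$. The bounds on $\kappa_2$ follow from (11). ∎

## VII. Conclusions

For regular spectra, we have determined the concentration exponent of the ensemble with $k\ge2$ thermal energy moments, for every finite limit of $k/m$. The exponent is constant up to $\kappa_1m$ moments and first becomes thermal at $\kappa_2m$. For regular or smooth spectra, the second threshold also marks the emergence of the Gibbs state. For these systems, adding moments does repair the ensemble of Ref. [1], but no subextensive number of them suffices.

Two questions remain open. We have proved regularity only for non-interacting spins, so Theorem 1 is conditional for interacting systems. We have also not determined the trace distance at $\kappa=\kappa_2$, which requires more than exponential accuracy.
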